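# Sharp constants in optimality conditions for approximate solutions of vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Zheng showed that, for a solid ordering cone and under a convex-likeness assumption, an ε-solution of a weak vector variational inequality satisfies a scalar inequality with one multiplier and error $r_0\varepsilon$, where $r_0$ depends on the cone and the norm. We determine how far $r_0$ can be lowered when $k$ multipliers are allowed. Over all $m$-dimensional objective spaces and all cones with $r_0\le r$, the best constant for $2\le k\le m$ is exactly
$$\frac{m}{k-1+(m-k+1)/\min\{r,\,2(m-k)+1\}}.$$
In every infinite-dimensional Banach space and for every $r>1$, we construct a pointed cone with $r_0=r$ and a closed convex feasible set for which no finite number of multipliers gives any improvement. The feasible set can be chosen bounded if and only if the space is nonreflexive.

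**Keywords** Vector variational inequality · Approximate solution · Scalarization · Sharp constant · Reflexivity

**Mathematics Subject Classification (2020)** 90C46 · 90C29 · 49J40 · 46B10

## 1 Introduction

Linear scalarization is a basic tool for vector variational inequalities, see Ref. [5]. For exact weak solutions of convex problems it loses nothing, since one multiplier from the dual cone certifies each solution. For approximate solutions, the error of the scalar inequality can be much larger than that of the vector inequality.

This loss is estimated by Yang and Zheng in Ref. [14]. Under a convex-likeness assumption, they prove that an ε-solution admits a norm-one multiplier with scalar error at most $r_0\varepsilon$. Here $r_0$ is the infimum of the norms of the centers of the unit balls contained in the interior of the cone. It can be arbitrarily large even in the plane. The infimum of the admissible values of ε is a value of the merit function of Liu, Ng and Yang [9]. An exact dual formula for that function is given by Han [7], using the weak\*-closed convex hull of all norm-one multipliers. These results do not say what can be certified by a limited number of multipliers. Approximate Carathéodory theorems, see Ref. [8], lead to additive errors which grow with the size of the feasible set and do not vanish with ε. The tight bounds for weighted sums in Ref. [1] concern a different question, the approximation of the whole efficient set.

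In this paper, we allow $k$ multipliers, require each feasible point to satisfy one of the $k$ scalar inequalities, and find the constant that replaces $r_0$. We keep the assumptions of Ref. [14]. We first compute the exact worst-case constant in terms of $k$, the dimension $m$ of the objective space and an upper bound $r$ for $r_0$ (Proposition 3.1). In particular, two multipliers already give a bound that depends only on $m$. For the Euclidean norm and $2\le k\le m$, the worst-case constant has order $\min\{r,\sqrt{m/k}\}$ (Proposition 3.2). We then show that every infinite-dimensional Banach space, with its given norm, carries a problem on which the loss equals $r_0$ for all $k$ at once, with any prescribed $r_0>1$ (Proposition 3.3). Such a problem exists with a bounded feasible set exactly when the space is nonreflexive. This yields characterizations of finite dimensionality and of reflexivity by optimality conditions (Corollary 3.2).

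## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real Banach spaces, and let $B_Y$ be the closed unit ball of $Y$. By an *ordering cone* we mean a closed convex cone $C\subset Y$ with $C\ne Y$ and $\operatorname{int}(C)\neq\emptyset$. It is *pointed* if $C\cap -C=\{0\}$. Put
$$C^+=\{c^*\in Y^*:\langle c^*,c\rangle\ge0\ \ \forall c\in C\},\qquad S=\{c^*\in C^+:\|c^*\|=1\}.$$
Let $W$ be the weak\*-closed convex hull of $S$. The set of convex combinations of $k$ points of $S$ is
$$S_k=\Big\{u^1+\dots+u^k:\ u^j\in C^+,\ \sum_j\|u^j\|=1\Big\}.$$

Given a closed set $A\subset X$ and a mapping $F$ from $X$ to the space $L(X,Y)$ of continuous linear operators, the weak vector variational inequality is
$$\text{(WVVI)}\qquad\text{find } a\in A \text{ such that } F(a)(x-a)\notin-\operatorname{int}(C)\ \text{ for all } x\in A.$$
Following Ref. [14], a point $a\in A$ is an *ε-solution* of (WVVI) if
$$F(a)(A-a)\subset\big(Y\setminus-\operatorname{int}(C)\big)+\varepsilon B_Y,$$
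and the constant of the cone is
$$r_0=\inf\{\|y\|:\ y+B_Y\subset-\operatorname{int}(C)\}.$$
We call the problem $(A,F,a)$ *convex-like* if $F(a)(A)+C$ is convex. This holds whenever $A$ is convex.

We study the following optimality condition: there exist $c_1^*,\dots,c_k^*\in S$ such that
$$\max_{1\le i\le k}\langle c_i^*,F(a)(x-a)\rangle\ge-\delta\qquad\forall x\in A.\tag{1}$$
For $k=1$ this is the condition in Propositions 3.1(i) and 3.2 of Ref. [14]. Write
$$K=F(a)(a-A),\qquad h(u)=\sup_{y\in K}\langle u,y\rangle,\qquad \varphi(y)=\inf_{c^*\in S}\langle c^*,y\rangle,$$
and define the gaps
$$g=\sup_{y\in K}\varphi(y),\qquad g_k=\inf_{c_1^*,\dots,c_k^*\in S}\ \sup_{y\in K}\ \min_{1\le i\le k}\langle c_i^*,y\rangle .$$
Since $0\in K$, we have $h\ge0$ and $0\le g\le g_{k+1}\le g_k\le+\infty$. The number $g_k$ is the infimum of the errors δ for which (1) can be satisfied.

The number $g$ is the infimum of those ε for which $a$ is an ε-solution. Indeed, the bipolar theorem gives, for $t\ge 0$,
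$$y+tB_Y\subset C\iff\varphi(y)\ge t.\tag{2}$$
Moreover, $a$ is an ε-solution exactly when no $y\in K$ satisfies $y+\varepsilon B_Y\subset\operatorname{int}(C)$. So an ε-solution has $g\le\varepsilon$, and $g<\varepsilon$ implies that $a$ is an ε-solution. In particular, (1) is sufficient for $a$ to be an ε-solution for every $\varepsilon>\delta$.

Let $\rho_k(Y,C)$ be the least constant ρ such that $g_k\le\rho g$ for all convex-like problems with objective space $Y$ and ordering cone $C$. Proposition 3.2 of Ref. [14] gives $\rho_1(Y,C)\le r_0$.

Every closed convex set $K\subset Y$ containing $0$ arises from a convex-like problem. Take for $X$ the closed linear span of $K$, let $A=-K$ and $a=0$, and let $F(x)$ be the inclusion of $X$ into $Y$ for every $x$. We call this the *problem generated by* $K$.

Besides standard facts of functional analysis, we use the following known results.

**Proposition 2.1**

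(i) (Minimax theorem [4]) *If $M\subset Y$ is nonempty and convex, and $Q\subset Y^*$ is nonempty, convex and weak\*-compact, then $\sup_{y\in M}\min_{u\in Q}\langle u,y\rangle=\min_{u\in Q}\sup_{y\in M}\langle u,y\rangle$.*

(ii) (Josefson–Nissenzweig theorem [3, Chap. XII]) *If $\dim Y=\infty$, then $Y^*$ contains a weak\*-null sequence of norm-one functionals.*

(iii) (Borwein–Preiss principle [2]) *If $G:Y\to\mathbb R$ is continuous and bounded below, then there are a bounded sequence $\{x_i\}$ in $Y$ and summable weights $\mu_i\ge0$ such that $G+\sum_i\mu_i\|\cdot-x_i\|^2$ attains its minimum on $Y$.*

(iv) (Namioka [11]) *Every nonempty weakly compact subset $Z$ of a Banach space has a point at which the identity map from $(Z,\text{weak})$ to $(Z,\text{norm})$ is continuous.*

(v) (Grothendieck's lemma [3, Chap. XIII]) *A subset of a Banach space is relatively weakly compact if, for each $\eta>0$, it lies within distance η of some weakly compact set.*

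(vi) ([12, Sect. 1]) *Every point of the weak\*-closed convex hull of a weak\*-compact set $T\subset Y^*$ is the barycenter of a Radon probability measure on $T$.*

## 3 Main results

Throughout this section, all problems are convex-like. We begin with dual formulas for the gaps. For convex $A$, the first formula in (3) is Theorem 3.3 of Ref. [7].

**Lemma 3.1** *We have*
$$g=\min_{u\in W}h(u),\qquad g_k=\inf_{u\in S_k}h(u),\tag{3}$$
$$\frac1{r_0}=\sup_{y\in B_Y}\varphi(y)=\min_{u\in W}\|u\|.\tag{4}$$

*Proof* The set $K-C$ is convex. If $Q\subset C^+$, neither side of the equality in Proposition 2.1(i) changes when $M=K-C$ is replaced by $K$. Taking $Q=W$ gives the formula for $g$. Taking $Q=\operatorname{co}\{c_1^*,\dots,c_k^*\}$ and then the infimum over the $c_i^*\in S$ gives the formula for $g_k$.

The first equality in (4) follows from (2) and the positive homogeneity of φ. The second is Proposition 2.1(i) with $M=B_Y$ and $Q=W$. □

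By (3), if $w\neq 0$ is a sum of $k$ elements $u^1,\dots,u^k$ of $C^+$, then
$$g_k\sum_{j=1}^k\|u^j\|\le h(w).\tag{5}$$
Applying this with $k=1$ to a minimizer of $h$ on $W$, we recover the estimate of Ref. [14]:
$$g\le g_k\le g_1\le r_0\,g.\tag{6}$$
The problem generated by $B_Y$ has $g=1/r_0$ and $g_1=1$. Hence $\rho_1(Y,C)=r_0$ for every ordering cone, and any improvement requires more than one multiplier.

In view of (5), we need to split a functional into $k$ parts of large total norm. The next lemma does this.

**Lemma 3.2** *Let $2\le k\le m$ and $n=m-k+1$. Let $u_1,\dots,u_m$ be vectors in a normed space with $\sum_i\|u_i\|=1$. Write $u(I)=\sum_{i\in I}u_i$ and $w=\sum_{i=1}^m u_i$. Then there is $I\subset\{1,\dots,m\}$ with $|I|=n$ such that*
$$\|u(I)\|+\sum_{i\notin I}\|u_i\|\ \ge\ \frac{k-1}{m}+\frac nm\max\Big\{\|w\|,\frac1{2n-1}\Big\}.$$

*Proof* Let $\mathbb E$ denote the average over all sets $I$ with $n$ elements. Then
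$$\mathbb E\sum_{i\notin I}\|u_i\|=\frac{k-1}m,\qquad \mathbb E\|u(I)\|\ge\|\mathbb E\,u(I)\|=\frac nm\|w\|.$$
Since $k\ge2$, we have $n+1\le m$. For a set $J$ of $n+1$ indices and $j\in J$,
$$n\,u_j=\sum_{l\in J\setminus\{j\}}u(J\setminus\{l\})-(n-1)\,u(J\setminus\{j\}).$$
Taking norms and summing over $j\in J$, we obtain
$$n\sum_{j\in J}\|u_j\|\le(2n-1)\sum_{j\in J}\|u(J\setminus\{j\})\|.$$
Dividing by $n+1$ and averaging over $J$ gives $n/m\le(2n-1)\,\mathbb E\|u(I)\|$. Thus the asserted inequality holds on average, and hence for some $I$. □

We can now give the exact constant in finite dimensions.

**Proposition 3.1** *Let $2\le k\le m$ and $r\ge1$, and put*
$$s=\min\{r,\ 2(m-k)+1\},\qquad \kappa=\frac{m}{k-1+(m-k+1)/s}.$$

(i) *If $\dim Y=m$ and $r_0\le r$, then $\rho_k(Y,C)\le\kappa$. Every ε-solution of a convex-like problem then satisfies (1) with $\delta=\kappa\varepsilon$.*

(ii) *There are a polyhedral norm on $Y=\mathbb R^m$, for which $C=\mathbb R^m_+$ has $r_0=s\le r$, and a simplex $K$ generating a problem with $g=1$ and $g_k=\kappa$.*

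*Proof* Put $n=m-k+1$.

(i) We may assume that $g<\infty$. The set $S$ is compact, so $W=\operatorname{co}S$, and $0\notin W$ by (4). Choose $w\in W$ with $h(w)\le g$, and replace it by its least positive multiple in $W$. This does not increase $h(w)$, and $w$ is now a boundary point of $W$.

Let $H$ be a supporting hyperplane of $W$ at $w$. Then $w\in\operatorname{co}(S\cap H)$ and $\dim H=m-1$. By Carathéodory's theorem,
$$w=u_1+\dots+u_m,\qquad u_i\in C^+,\qquad\sum_i\|u_i\|=1.$$
By (4), $\|w\|\ge1/r$. With $I$ as in Lemma 3.2, the $k$ functionals $u(I)$ and $u_i$ $(i\notin I)$ belong to $C^+$, have sum $w$, and have total norm at least $1/\kappa$. Hence $g_k\le\kappa g$ by (5).

The infimum defining $g_k$ is attained, being that of a lower semicontinuous function on a compact set. This gives the last assertion of (i).

(ii) Put $b=1/s$, so that $1/(2n-1)\le b\le1$, and write $\sigma(u)$ for the sum of the coordinates of $u\in\mathbb R^m$. Give $Y$ the norm whose dual norm is
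$$\|u\|=\max\Big\{b|\sigma(u)|,\ \max_{1\le i\le m}|(1+b)u_i-b\,\sigma(u)|\Big\}.$$
The indicator vector of a set of $l\ge1$ indices has dual norm
$$\alpha(l)=\max\{bl,\ 1+b-bl\}.$$
The function α is convex, $\alpha(1)=1$, and $\alpha(l)=bl$ for $l\ge n$.

On $C^+=\mathbb R^m_+$ we have $b\,\sigma(u)\le\|u\|\le\sigma(u)$. Hence $\sigma\ge1$ on $W$, and so $\|u\|\ge b$ on $W$. Let $\mathbf 1=(1,\dots,1)$. The functional $w=\mathbf 1/m$ belongs to $W$ and has norm $b$. By (4), $r_0=s$.

Put $\nu=k-1+bn=m/\kappa$. We claim that
$$u^1,\dots,u^k\in C^+,\quad\sum_ju^j=\mathbf 1\quad\Longrightarrow\quad\sum_j\|u^j\|\le\nu.\tag{7}$$
These decompositions form a product of $m$ simplices. The convex function $\sum_j\|u^j\|$ is therefore maximal at a vertex, where the $u^j$ are the indicator vectors of a partition of $\{1,\dots,m\}$ into $k$ possibly empty sets. Splitting a set does not decrease the sum of the norms. Since $k\le m$, we may assume that all the sets are nonempty.

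Their sizes satisfy $1\le l_j\le n$ and $\sum_j(l_j-1)=n-1$. If $n=1$, then $b=1$ and the sum equals $k=\nu$. If $n>1$, the convexity of α gives
$$\sum_j\alpha(l_j)\le\sum_j\Big(1+\frac{l_j-1}{n-1}\,(bn-1)\Big)=\nu.$$
This proves (7).

Now let
$$K=\{y\in\mathbb R^m:\ \sigma(y)\le m,\ \ y_i\ge-\kappa\ \ (1\le i\le m)\}.$$
Then $g\le h(w)=1$. Take any $u=u^1+\dots+u^k$ with $u^j\in C^+$ and $\sum_j\|u^j\|=1$. Let $t=u_{i_0}>0$ be the largest coordinate of $u$, and put $v=t\mathbf 1-u\in C^+$. Applying (7) to the decomposition $t\mathbf 1=(u^1+v)+u^2+\dots+u^k$, we get
$$1=\sum_j\|u^j\|\le t\nu+\|v\|\le t\nu+\sigma(v).$$
Let $y\in K$ be the vertex with $\sigma(y)=m$ and $y_i=-\kappa$ for $i\ne i_0$. Since $v_{i_0}=0$,
$$h(u)\ge\langle u,y\rangle=tm+\kappa\,\sigma(v)=\kappa\big(t\nu+\sigma(v)\big)\ge\kappa.$$
By (3) and (i), $\kappa\le g_k\le\kappa g\le\kappa$. Thus $g=1$ and $g_k=\kappa$. □

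Taking $r$ large gives a bound in which the cone and the norm no longer appear.

**Corollary 3.1** *For $2\le k\le m$, the maximum of $\rho_k(Y,C)$ over all $m$-dimensional spaces $Y$ and all ordering cones $C$ is*
$$m\Big/\Big(k-\frac{m-k}{2(m-k)+1}\Big).$$
*It equals $m(2m-3)/(3m-4)$ for $k=2$, and it equals $1$ if and only if $k=m$.*

*Remark* When $r\le2(m-k)+1$, the constant in Proposition 3.1 satisfies
$$\frac1\kappa=\frac1r+\frac{k-1}{m}\Big(1-\frac1r\Big).$$
Hence, for fixed $r>1$, a fixed improvement on $r$ requires in the worst case a number of multipliers proportional to the dimension.

For the Euclidean norm, we determine the worst case up to absolute constants.

**Proposition 3.2** *Let $Y$ be the $m$-dimensional Euclidean space and $2\le k\le m$.*

(i) *With $N=\lceil m/\lfloor k/2\rfloor\rceil$, every ordering cone satisfies*
$$\rho_k(Y,C)\le\min\{r_0,\sqrt N\}\le\min\{r_0,\,2\sqrt{m/k}\}.$$

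(ii) *For each $r>1$ there is an ordering cone with $r_0=r$ and*
$$\rho_k(Y,C)\ge\Big(\frac1{r^2}+\Big(1-\frac1{r^2}\Big)\frac{k-1}{m-1}\Big)^{-1/2}\ge\frac1{\sqrt2}\min\{r,\sqrt{m/k}\}.$$

*In particular, $\sqrt{m-1}\le\sup_C\rho_2(Y,C)\le\sqrt m$.*

*Proof* (i) Take $w=u_1+\dots+u_m$ as in the proof of Proposition 3.1(i). Divide the indices into $\lfloor k/2\rfloor$ blocks of size at most $N$. Averaging over signs shows that each block $J$ admits signs with
$$\Big\|\sum_{i\in J}\pm u_i\Big\|\ge\Big(\sum_{i\in J}\|u_i\|^2\Big)^{1/2}\ge N^{-1/2}\sum_{i\in J}\|u_i\|.$$
Split each block in two according to these signs. This writes $w$ as a sum of at most $k$ elements of $C^+$ with total norm at least $N^{-1/2}$. Now apply (5) and (6), and note that $N\le3m/k+1\le4m/k$.

(ii) Identify $Y^*$ with $Y$ and put $\gamma=(mr^{-2}-1)/(m-1)$. Since $-1/(m-1)<\gamma<1$, there is a basis of unit vectors $c_1,\dots,c_m$ with $\langle c_i,c_j\rangle=\gamma$ for $i\ne j$. Let $C$ be the cone whose dual cone is generated by this basis, and let $w=\frac1m\sum_ic_i\in W$.

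We have $\langle c_i,w\rangle=\|w\|^2=r^{-2}$. The coefficients of any element of $S$ in this basis are nonnegative and have sum at least $1$, so $\varphi(rw)\ge1/r$. By (4), $r_0=r$.

Let $K=\{y:\langle w,y\rangle\le1\}$. Then $h(tw)=t$ for $t\ge0$, and $h=+\infty$ elsewhere. In particular, $g\le1$. If $tw\in S_k$, then $w$ is a sum of $k$ elements of $C^+$ with total norm $1/t$. The vertex argument used for (7) gives integers $l_j\ge0$ with sum $m$ such that
$$\frac1t\le\frac1m\sum_{j=1}^k\sqrt{l_j(1-\gamma+\gamma l_j)}\le\Big(\gamma+(1-\gamma)\frac km\Big)^{1/2}.$$
The second inequality is Jensen's inequality, since the geometric mean of two nonnegative affine functions on $[0,m]$ is concave. Finally,
$$\gamma+(1-\gamma)\frac km=\frac1{r^2}+\Big(1-\frac1{r^2}\Big)\frac{k-1}{m-1}\le\frac1{r^2}+\frac km,$$
and (ii) follows from (3). The last assertion follows by taking $k=2$ and letting $r\to\infty$. □

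We turn to infinite dimensions. The next example shows that additional multipliers may then be of no help.

**Example 3.1** Let $Y=c_0$, with coordinates indexed by $n\ge0$, unit vectors $e_n$ and coordinate functionals $e_n^*$. For $r>1$, let
$$C=\{y:\ y_0+(r-1)y_n\ge0\ \ \forall n\ge1\},\qquad K=B_Y.$$
Then $re_0+B_Y\subset C$. The functionals $(e_0^*+(r-1)e_n^*)/r$ belong to $S$ and converge weak\* to $e_0^*/r$. So $r_0=r$ and $g=1/r$, by (2) and (4). Since $C$ contains all nonnegative sequences in $c_0$, the cone $C^+$ consists of nonnegative sequences in $\ell_1$. Every element of $S_k$ therefore has norm $1$, and $g_k=1=r_0g$ for all $k$.

This example relies on the additivity of the $\ell_1$ norm. To obtain the same equality for an arbitrary norm, we need two lemmas.

**Lemma 3.3** *Let $r>1$ and $e\in Y$ with $\|e\|=1$. Suppose that sequences $\{f_n\}\subset Y^*$ and $\{y_j\}\subset Y$ satisfy the following conditions:*

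(a) *$\|f_n\|=1$ and $\langle f_n,e\rangle=1/r$ for all $n$, and every weak\* cluster point of $\{f_n\}$ has norm at most $1/r$;*

(b) *$\lim_n\langle f_n,y_j\rangle=0$ for each $j$, $\liminf_j\langle f_n,y_j\rangle\ge1$ for each $n$, and $\inf_{n,j}\langle f_n,y_j\rangle>-\infty$.*

*Then there are a pointed ordering cone with $r_0=r$ and a closed convex set $K\ni0$ generating a problem with $g=1$ and $g_k=r$ for all $k$. The set $K$ lies in the closed linear span of $e$ and the $y_j$, and it is bounded if $\{y_j\}$ is bounded.*

*Proof* Let $d$ be a nonzero term of $\{y_j\}$. Conditions (a) and (b) pass to subsequences of $\{f_n\}$. After changing the sign of $d$ if necessary, we may therefore assume that $\langle f_n,d\rangle\ge0$ for all $n$.

Let $Z\ne\emptyset$ be the set of weak\* cluster points of $\{f_n\}$. For $z\in Z$ and all $j$,
$$\|z\|=\langle z,e\rangle=1/r,\qquad\langle z,y_j\rangle=\langle z,d\rangle=0.\tag{8}$$
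Since $r>1$, a suitable small perturbation of a point of $Z$ belongs to the norm-open set
$$\{f\in Y^*:\ r\langle f,e\rangle>\|f\|,\ \langle f,d\rangle>0\}.$$
So this set contains a closed ball $U$ of positive radius. Put
$$\beta=\min_{f\in U}\langle f,d\rangle>0,\qquad R=\sup_{f\in U}\|f\|,\qquad \tilde y_j=e+y_j+\frac R\beta\,(1+\|y_j\|)\,d.$$
The set $T=\{f_n:n\ge1\}\cup Z\cup U$ is weak\*-compact. Every $f\in T$ satisfies
$$r\langle f,e\rangle\ge\|f\|,\qquad\liminf_j\langle f,\tilde y_j\rangle\ge\|f\|.\tag{9}$$
For $f=f_n$ this follows from (a) and (b), and for $f\in Z$ from (8). For $f\in U$ it follows from the choice of $U$, which gives $\langle f,\tilde y_j\rangle\ge R$. The same observations show that $\langle f,\tilde y_j\rangle$ is bounded below, uniformly in $f\in T$ and $j$.

Let $Q$ be the weak\*-closed convex hull of $T$. By Proposition 2.1(vi), each $q\in Q$ is the barycenter of a probability measure μ on $T$. The norm is weak\*-lower semicontinuous, hence measurable, and Fatou's lemma gives
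$$\liminf_j\langle q,\tilde y_j\rangle\ge\int_T\liminf_j\langle f,\tilde y_j\rangle\,d\mu(f)\ge\int_T\|f\|\,d\mu(f)\ge\|q\|.$$
Integrating the first inequality in (9) as well, we see that (9) holds for all $f\in\mathbb R_+Q$.

Define
$$C=\{y\in Y:\ \langle f,y\rangle\ge0\ \ \forall f\in T\}.$$
Evaluation at $e$ has a positive minimum on $T$, and hence on the weak\*-compact convex set $Q$. Thus the convex cone $\mathbb R_+Q$ is weak\*-closed, and $C^+=\mathbb R_+Q$ by the bipolar theorem.

By (9), $re+B_Y\subset C$. Also $C\cap-C=\{0\}$, because $C^+$ contains the ball $U$. So $C$ is a pointed ordering cone with $r_0\le r$. Since $f_n\in S$, we have $Z\subset W$. Now (4) and (8) give $r_0=r$.

Let $K$ be the closed convex hull of $0$ and the points $r\tilde y_j$. It lies in the stated subspace, and it is bounded if $\{y_j\}$ is. By (8), $h(z)=1$ for $z\in Z$, so $g\le1$. For any $c_1^*,\dots,c_k^*\in S$, (9) gives
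$$\sup_{y\in K}\min_i\langle c_i^*,y\rangle\ge r\,\liminf_j\min_i\langle c_i^*,\tilde y_j\rangle\ge r.$$
Together with (6), this yields $r\le g_k\le rg\le r$. □

For a unit vector $e\in Y$, let
$$\Phi(e)=\{f\in B_{Y^*}:\langle f,e\rangle=1\}.$$
The next lemma is a variant of the theorem of Hagler and Sullivan [6] that the dual ball of a smooth space is weak\* sequentially compact. We include a proof of the form we need.

**Lemma 3.4** *If $\Phi(e)$ is weakly compact for every unit vector $e\in Y$, then every bounded sequence in $Y^*$ has a weak\*-convergent subsequence.*

*Proof* Let $\{q_n\}\subset Y^*$ be bounded and put $P(y)=\limsup_n\langle q_n,y\rangle$. Apply Proposition 2.1(iii) to $\|\cdot\|^2-P$. We obtain a continuous convex function
$$\Theta=\|\cdot\|^2+\sum_i\mu_i\|\cdot-x_i\|^2$$
and a point $\bar y$ at which $\Theta-P$ is minimal.

Pass to a subsequence along which $\langle q_n,\bar y\rangle\to P(\bar y)$, and let $Z$ be its set of weak\* cluster points. For $z\in Z$ and $y\in Y$,
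$$\langle z,y-\bar y\rangle\le P(y)-P(\bar y)\le\Theta(y)-\Theta(\bar y).$$
Hence $Z\subset\partial\Theta(\bar y)$, where ∂ denotes the convex subdifferential.

The subdifferential of $\|\cdot\|^2$ at any point is $\{0\}$ or a multiple of some $\Phi(e)$. By the sum rule, each partial sum of Θ has a weakly compact subdifferential at $\bar y$. The remainders are convex, and their Lipschitz constants on $\bar y+B_Y$ tend to $0$. The sum rule and Proposition 2.1(v) now show that the weakly closed set $Z$ is weakly compact. In particular, the weak and weak\* topologies agree on $Z$.

By Proposition 2.1(iv), there are $z\in Z$ and decreasing weak\*-closed weak\* neighborhoods $V_i$ of $z$ with $Z\cap V_i\subset z+i^{-1}B_{Y^*}$. Choose a further subsequence with $q_{n_i}\in V_i$. Its only weak\* cluster point is $z$. Being bounded, it converges weak\* to $z$. □

We now prove the main infinite-dimensional result. Case 1 of its proof is related to the constructions of convex sets and cones with empty interior in Refs. [10,13]. It uses a weak\*-null sequence that is not weakly null. Spaces such as $\ell_\infty$ have no such sequence in their duals, and for them we use a face $\Phi(e)$ that is not weakly compact.

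**Proposition 3.3** *Let $Y$ be an infinite-dimensional Banach space and $r>1$.*

(i) *There are a pointed ordering cone in $Y$ with $r_0=r$ and a closed convex set $K\ni0$, contained in a two-dimensional subspace, which generates a problem with*
$$g=1\qquad\text{and}\qquad g_k=r_0\quad\text{for all }k\ge1.\tag{10}$$

(ii) *There are a pointed ordering cone with $r_0=r$ and a bounded closed convex set $K\ni0$ generating a problem that satisfies (10) if and only if $Y$ is nonreflexive.*

*Under (10), the point $a=0$ is an ε-solution for every $\varepsilon>1$, while (1) fails for every $\delta<r_0$ and every finite family of multipliers.*

*Proof* We first describe how to obtain condition (a) of Lemma 3.3. Let $\|e\|=1$ and $p_n\in\Phi(e)$, and let $\{v_n\}\subset Y^*$ satisfy
$$v_n\xrightarrow{w^*}0,\qquad\langle v_n,e\rangle=0,\qquad\inf_n\|v_n\|>0.\tag{11}$$
Since $\|p_n/r\|<1$, there is $t_n>0$ such that
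$$f_n=\frac1r\,p_n+t_nv_n\tag{12}$$
has norm $1$. We have $1-1/r\le t_n\|v_n\|\le1+1/r$, and $\{v_n\}$ is bounded. So $\{t_n\}$ is bounded and $\tau=\inf_nt_n>0$. In particular $t_nv_n\to0$ weak\*, and (a) holds.

A sequence satisfying (11) exists for every $e$. Start from Proposition 2.1(ii) and replace $v_n$ by $v_n-\langle v_n,e\rangle p$, with a fixed $p\in\Phi(e)$. This correction tends to $0$ in norm, so (11) holds after finitely many terms are dropped.

(i) Fix a unit vector $e$, a functional $p\in\Phi(e)$ and a sequence satisfying (11). No $v_n$ vanishes on all of $\ker p$. By Baire's theorem, there is $d\in\ker p$ with $\langle v_n,d\rangle\ne0$ for all $n$. Passing to a subsequence and changing the sign of $d$ if necessary, we may assume that all these numbers are positive.

Take $p_n=p$ in (12) and $y_j=jd$. Then $\langle f_n,y_j\rangle=j\,t_n\langle v_n,d\rangle$, so (b) holds. Lemma 3.3 gives the assertion, with $K\subset\operatorname{span}\{e,d\}$.

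(ii) Suppose that $Y$ is reflexive, and consider any ordering cone and any convex-like problem with bounded $K$. By Mazur's theorem, $W$ is the norm closure of $\bigcup_kS_k$. The function $h$ is norm-continuous. Hence (3) gives
$$\lim_{k\to\infty}g_k=g,\tag{13}$$
which excludes (10).

Now let $Y$ be nonreflexive. By Lemma 3.3, it suffices to find a sequence of the form (12) and a bounded sequence $\{y_j\}$ satisfying (b). The last requirement in (b) is then automatic.

*Case 1: some weak\*-null sequence in $Y^*$ is not weakly null.* Fix a unit vector $e$ and $p\in\Phi(e)$. After the correction described above and passage to a subsequence, we have $\{v_n\}$ satisfying (11) and $\psi\in Y^{**}$ with $\psi(v_n)\ge1$ for all $n$. By Goldstine's theorem, there are $x_j\in\|\psi\|B_Y$ such that
$$|\langle v_n,x_j\rangle-\psi(v_n)|<1/j\qquad(n\le j).$$
Take $p_n=p$ in (12) and put $y_j=\tau^{-1}(x_j-\langle p,x_j\rangle e)$. Then $\{y_j\}$ is bounded and
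$$\langle f_n,y_j\rangle=\tau^{-1}t_n\langle v_n,x_j\rangle.$$
This tends to $0$ as $n\to\infty$, and to $\tau^{-1}t_n\psi(v_n)\ge1$ as $j\to\infty$. So (b) holds.

*Case 2: every weak\*-null sequence in $Y^*$ is weakly null.* By the Eberlein–Šmulian theorem, some bounded sequence in $Y^*$ has no weakly convergent subsequence. In the present case it has no weak\*-convergent subsequence either. Lemma 3.4 provides a unit vector $e$ such that $\Phi(e)$ is not weakly compact. For this $e$, fix $\{v_n\}$ satisfying (11).

Since $\Phi(e)$ is weak\*-compact but not weakly compact, the restriction of some $\psi\in Y^{**}$ to $\Phi(e)$ fails to be weak\*-continuous at some point $p$. Multiplying ψ by a suitable nonzero number, we may assume that $p$ lies in the weak\* closure of
$$E=\{f\in\Phi(e):\ \psi(f-p)\ge1\}.$$
Using this fact and Goldstine's theorem alternately, choose $p_1,x_1,p_2,x_2,\dots$ with $p_n\in E$ and $x_j\in\|\psi\|B_Y$ such that
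$$|\langle p_n-p,x_j\rangle|<1/n\qquad(j<n),$$
$$|\langle f,x_j\rangle-\psi(f)|<1/j\qquad(f\in\{p,p_1,\dots,p_j,v_1,\dots,v_j\}).$$
Define $f_n$ by (12) and put $y_j=2r(x_j-\langle p,x_j\rangle e)$. Then $\{y_j\}$ is bounded and
$$\langle f_n,y_j\rangle=2\langle p_n-p,x_j\rangle+2r\,t_n\langle v_n,x_j\rangle.$$
For fixed $j$, this tends to $0$ as $n\to\infty$. For fixed $n$, its limit as $j\to\infty$ is
$$2\psi(p_n-p)+2r\,t_n\psi(v_n)\ge2+2r\,t_n\psi(v_n).$$
The sequence $\{v_n\}$ is weakly null and $\{t_n\}$ is bounded, so the right-hand side is at least $1$ for all large $n$. Dropping finitely many $f_n$, we obtain (b). □

We conclude with the resulting characterizations.

**Corollary 3.2** *Let $Y\ne\{0\}$ be a Banach space. Consider the following statement about an ordering cone in $Y$ and a convex-like problem $(A,F,a)$:*

(M) *If $a$ is an ε-solution and $\delta>\varepsilon$, then (1) holds for some finite family of multipliers.*

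*Then:*

(i) *(M) holds for all ordering cones and all convex-like problems if and only if $Y$ is finite-dimensional.*

(ii) *(M) holds for all ordering cones and all convex-like problems with bounded $A$ if and only if $Y$ is reflexive.*

*Both equivalences remain true if $\delta>\varepsilon$ is replaced by $\delta>\lambda\varepsilon$, for any fixed $\lambda\ge1$.*

*Proof* If $\dim Y=1$, then $r_0=1$ and $g_1=g$. If $2\le\dim Y=m<\infty$, then $g_m=g$ by Corollary 3.1. If $Y$ is reflexive and $A$ is bounded, then (13) holds. In each case (M) follows.

For the converse statements, apply Proposition 3.3 with $r>\lambda$, and choose $\varepsilon>1$ and δ with $\lambda\varepsilon<\delta<r$. □

*Remark* Ref. [14] also defines ε-solutions of the problem (VVI), by writing $C\setminus\{0\}$ in place of $\operatorname{int}(C)$. Such a point is an ε-solution of (WVVI). Conversely, (2) shows that $g<\varepsilon$ makes $a$ an ε-solution of (VVI). Hence all the bounds and examples above apply to (VVI) as well, with multipliers taken from $S$.
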